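# LIFETIMES AND THE STABILITY OF STEADY STATE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fudenberg and Levine give every player in their learning model the same lifetime, while later work makes lifetimes geometric. We show that the distribution of lifetimes can decide whether steady states are stable. In a three-move game of perfect information with patient, long-lived players, every steady state is unstable if lifetimes are equal, and every steady state is stable if they are geometric. In simultaneous-move games with three or more players, both specifications make completely mixed steady states generically unstable. Power-law lifetimes can stabilize them, according to a sharp eigenvalue criterion. In the games of Shapley and Jordan the critical exponent is 5/6.

Keywords: Learning, stability, experimentation, overlapping generations

JEL Classification: C62, C72, D83

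## 1. Introduction

We study the learning model of Fudenberg and Levine [1991], in which overlapping generations of Bayesian agents are randomly matched to play a fixed game. Each agent lives exactly $T$ periods, sees only his own matches, and takes the distribution of opposing play to be constant. Fudenberg and Levine show that the steady states approach Nash equilibria when agents are long lived and patient. We ask whether it matters that everyone lives equally long.

For the location of the steady states it matters little. Fudenberg and He [2018], [2026] obtain Nash equilibrium with geometric lifetimes, and Clark, Fudenberg and He [2022, footnote 6] remark that their results hold under either specification. We find that it matters a great deal for whether the system returns to a steady state after a small disturbance. Fudenberg and Levine mention that local stability could be studied in their model, but we know of no such study. The lifetime distribution enters through two channels.

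The first is active learning. An agent experiments when young and may then keep one strategy for life, so each cohort carries a record of the conditions at its birth. With geometric lifetimes this record fades gradually. With equal lifetimes it disappears all at once, $T$ periods later, which is a fresh disturbance. Theorem 4.1 gives the two stability regions. Theorem 4.2 exhibits a game of perfect information in which all steady states of patient players lie inside one region and outside the other. In that game the patience that produces Nash equilibrium also destroys stability.

The second is passive learning near a mixed equilibrium. A cohort with $a$ observations reacts to a lasting change in play with a strength of order $\sqrt a$, and needs $a$ periods to do so. With equal or geometric lifetimes the slow cohorts dominate, and the steady state is generically unstable once there are three players (Theorem 5.2). If the probability of surviving to age $a$ falls like $a^{-\alpha}$, with $1/2<\alpha<3/2$, younger cohorts correct a disturbance before the older ones overreact. Theorem 5.1 determines which equilibria are then stable. For $\alpha>5/6$ they include those of Shapley [1964] and Jordan [1993], the standard examples in which learning cycles.

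The closest work on stability concerns other learning processes. Benaïm and Hirsch [1999], Ellison and Fudenberg [2000], and Hofbauer and Hopkins [2005] study smoothed fictitious play. We borrow from that literature, and from Hopkins [1999], the practice of writing the linearization as a positive definite matrix times the payoff matrix and exploiting its zero trace. Hart and Mas-Colell [2003] show that uncoupled dynamics on the space of mixed strategies cannot stabilize all games near Jordan's. Leslie and Collins [2003], Shamma and Arslan [2005], and Toonsi and Shamma [2023] obtain stability by separating the players' learning rates or by designing higher-order rules. Here behavior is Bayes optimal, and all roles have the same demography.

Juul et al. [2013] show that turnover can damp the replicator dynamics, and Arigapudi, Heller and Schreiber [2023] show that unequal sample sizes can stabilize miscoordination. Echoes caused by a fixed service life are familiar from models of vintage capital (Benhabib and Rustichini [1991]). The inequality in Theorem 5.1 has the form of Matignon's [1996] criterion for fractional differential equations, and the idea that aggregation can produce fractional dynamics goes back to Granger [1980].

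## 2. The Stage Game and the Players

The stage game is a finite extensive-form game of perfect recall with $I$ players. Player $i$'s pure strategies are $S_i$, and $\Theta=\times_i\Delta(S_i)$. Let $V_i$ be the vectors in $\mathbb R^{S_i}$ whose coordinates sum to zero, and let $V=\times_iV_i$.

Each role is filled by a unit mass of agents. In every period agents are matched at random, without regard to age, and each observes the terminal node of his match. An agent believes that he faces a fixed profile of behavior strategies. His prior over it has a strictly positive Lipschitz density.

A fraction $w_a$ of each population has age $a$, meaning that it has played $a$ times. We require
$$w_0\ge w_1\ge\dots\ge0,\qquad \sum_a w_a=1,\qquad \sum_a aw_a<\infty.$$
An agent survives to age $a$ with probability $w_a/w_0$, independently of play, so the mean lifetime is $1/w_0$. He maximizes the expectation of $\sum_a\delta^aw_au_a$, where $u_a$ is his payoff at age $a$ and $\delta<1$. Ties are broken by a fixed ordering of strategies.

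Lifetimes are *equal* if $w_a=1/T$ for $a<T$, which is the model of Fudenberg and Levine. They are *geometric* if $w_a=T^{-1}(1-1/T)^a$. A sequence of age distributions is *long lived* if $w_0\to0$. We always take this limit with the game, the priors and $\delta$ held fixed, and we suppress the index of the sequence. The letters $c$ and $C$ denote positive constants that do not vary along it.

## 3. Steady States and Their Stability

Let $\theta_t\in\Theta$ be aggregate play in period $t$. The distribution of strategies among agents of age $a$ is a polynomial $B_a$ in the aggregates they have faced, so
$$\theta_t=\sum_aw_aB_a(\theta_{t-1},\dots,\theta_{t-a}).\tag{3.1}$$
A *steady state* is a fixed point of $\bar f(\theta)=\sum_aw_aB_a(\theta,\dots,\theta)$. One exists by Brouwer's theorem. With equal lifetimes, $\bar f$ is the map of the same name in Fudenberg and Levine.

At a steady state, let $\partial_kB_a$ be the derivative of $B_a$ in its $k$th argument. For complex $z$ with $|z|\le1$, put
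$$K(z)=\sum_aw_a\sum_{k=1}^az^k\,\partial_kB_a .\tag{3.2}$$
Then $K(1)$ is the derivative of $\bar f$. The path $z^{-t}v$ solves the linearization of (3.1) exactly when $K(z)v=v$.

**Definition 3.1:** A steady state is *stable* if $\mathrm{Id}-K(z)$ is invertible whenever $|z|\le1$. It is *unstable* if $\mathrm{Id}-K(z)$ is singular for some $|z|<1$.

These are the usual notions of linear stability and instability.[1] A role that always uses the same strategy contributes zero rows to $K$. It can therefore be held fixed and omitted from the analysis.

## 4. Active Learning and Generational Cycles

Say that a role *settles early* along a sequence of steady states if two conditions hold. First, the probability that an agent changes strategy between ages $n-1$ and $n$ is at most $Ce^{-cn}$. Second, this bound still holds when his opponents' strategies in any one period are replaced by arbitrary ones. Define
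$$\Omega=\{x+iy:\ |y|<\pi,\ x<y\cot y\},$$
with $0\cot0=1$. This is a proper subset of the half plane $\operatorname{Re}\lambda<1$.

**Theorem 4.1:** *Consider steady states with $T\to\infty$ along which every role settles early and $K(1)\to A$. For large $T$:*

*(a) With geometric lifetimes, they are stable if all eigenvalues of $A$ have real part below 1, and unstable if some eigenvalue has real part above 1.*

*(b) With equal lifetimes, they are stable if all eigenvalues of $A$ lie in $\Omega$, and unstable if some eigenvalue lies outside its closure.*

Optimal experimentation can force the eigenvalues into the gap between these regions. In the following game, player 1 chooses In or Out. After In, player 2 chooses Stop or Pass. After Pass, player 3 chooses Good or Bad. We set $\epsilon=1/500$.

| Terminal node | $u_1$ | $u_2$ | $u_3$ |
|---|---|---|---|
| Out | 0 | 0 | 0 |
| In, Stop | $\epsilon$ | 0 | 0 |
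| In, Pass, Good | $\epsilon-1$ | 2 | 1 |
| In, Pass, Bad | $\epsilon-1$ | $-3$ | 0 |

**Theorem 4.2:** *Let priors in this game be uniform. There is a $\delta_0<1$ such that, for each $\delta\in(\delta_0,1)$ and all sufficiently large $T$, every steady state is unstable if lifetimes are equal, and every steady state is stable if they are geometric.*

Player 3 always plays Good, but player 2 can discover this only by a costly experiment. As in Fudenberg and Levine [2006], he will not experiment unless he expects to move often enough. Entry therefore produces cohorts of player 2 who Pass, and Passing produces cohorts of player 1 who stay Out. A patient player 2 reacts to very small rates of entry, which makes this feedback strong. If instead $\delta<1/5$, the experiment is never worth its cost, there is no feedback, and the steady state is stable under both specifications.

The proofs use two lemmas, which are proved in Appendix A. The first says that when roles settle early, the lag structure of the system is just the age distribution. Let $W(z)=\sum_aw_az^a$.

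**Lemma 4.3:** *If every role settles early, then $K(z)=W(z)K(1)+O(w_0)$ uniformly on $|z|\le1$.*

The second lemma bounds the optimal rules in the example, so that we need not compute them. Write $h=1/(1-\delta)$, and hold player 3 fixed at Good.

**Lemma 4.4:** *Let $\delta$ be close to 1, and let lifetimes be equal or geometric.*

*(a) A player 1 who chooses Out does so for the rest of his life. Suppose he has entered in each of his first $n$ periods and seen $k$ Passes. He chooses In if $(k+1)/(n+2)<\epsilon$, and Out if $k>\epsilon n+h^2$.*

*(b) For fixed $n$ and large $T$, he chooses In if $k<\epsilon n+1$.*

*(c) A player 2 who has Passed once plans to Pass for the rest of his life. Suppose he has not yet Passed and is in his $n$th period. Let $k$ count the entries he has seen, including the one that would now give him the move. He plans to Pass only if $k\ge n/(8h)$.*

*(d) For large $T$, he plans to Pass if $k=1$ and $n\le h/20$.*

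**Proof of Theorem 4.1:** Let $\phi(s)=1+s$ for geometric lifetimes, and $\phi(s)=s/(1-e^{-s})$ for equal lifetimes. Then $W(z)\to1/\phi(s)$ whenever $|z|\le 1$ and $T(1-z)\to s$. Also $|W(z)|\le2/(T|1-z|)$.

Suppose that $\mathrm{Id}-K(z)$ is singular along a subsequence of points of the closed disc. By Lemma 4.3, $W(z)$ stays away from zero. Hence $T(1-z)$ has a limit point $s$, with $\operatorname{Re}s\ge0$, and $\phi(s)$ is an eigenvalue of $A$.

Conversely, suppose that $\phi(s_0)$ is an eigenvalue and $\operatorname{Re}s_0>0$. Near $s_0$, the function $\det(\mathrm{Id}-K(1-s/T))$ converges uniformly to $\det(\mathrm{Id}-A/\phi(s))$. The limit vanishes at $s_0$ and is not identically zero. Hurwitz's theorem then gives a singular point with $|z|<1$. This proves (a), and reduces (b) to locating the roots of $\phi(s)=\lambda$.

Roots with $\operatorname{Re}s\ge0$ satisfy $|s|\le2|\lambda|$. On the imaginary axis, $\phi(2iy)=y\cot y+iy$, which is never in $\Omega$. The number of roots in the closed right half plane is therefore constant on the connected set $\Omega$, and at $\lambda=0$ it is zero.

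Now let $\lambda\notin\bar\Omega$. The principal branch of Lambert's function takes its values in $-\bar\Omega$ (Corless et al. [1996]). So some $\lambda_0\in\bar\Omega$ satisfies $\lambda_0e^{-\lambda_0}=\lambda e^{-\lambda}$. With $s=\lambda-\lambda_0\neq0$, we obtain $\phi(s)=\lambda$ and $\phi(-s)=\lambda_0$. Since $\phi$ is an open map, the preceding paragraph rules out $\operatorname{Re}(-s)>0$. If $\operatorname{Re}s=0$, then $\lambda$ is the conjugate of $\lambda_0$ and lies in $\bar\Omega$, a contradiction. Hence $\operatorname{Re}s>0$. ∎

**Proof of Theorem 4.2:** Take $\delta$ as in Lemma 4.4, with $h\ge420$. Consider any steady states with $T\to\infty$, under either specification. It suffices to prove the conclusion along a subsequence. We may thus assume that the rules converge at every finite history, that the fraction choosing In converges to $p$, and that the fraction planning to Pass converges to $r$. Under the limiting rules and frequencies, let $N_1$ be the number of observations after which player 1 quits, and let $N_2$ be the period in which player 2 first Passes. Either may be infinite.

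By Lemma 4.4(a), player 1 can switch at age $n$ only after seeing at least $\epsilon n-1$ Passes. By (c), player 2 can switch at age $n$ only after seeing at least $n/(8h)-1$ entries. Altering one period changes these counts by at most one. Hoeffding's inequality therefore gives:

- If $r<\epsilon$, role 1 settles early and $p=\Pr(N_1=\infty)$.
- If $p<1/(8h)$, role 2 settles early and $r=\Pr(N_2<\infty)$.

Suppose that $r\ge\epsilon$. The random walk $k-\epsilon n$ then exceeds $h^2$ at some finite time with probability one, so (a) gives $p=0$. The second statement then gives $r=0$, a contradiction. Thus $r<\epsilon$.

It follows that, with positive probability, $k<\epsilon n+1$ for all $n$. So $p>0$ by (b). Put $n_0=\lfloor h/20\rfloor\ge h/21$. By (d), $r\ge1-(1-p)^{n_0}>0$. Hence $n_0p\le-\log(1-\epsilon)<1/499$, and
$$0<p<\frac1{20h}.\tag{4.2.1}$$
Both roles therefore settle early.

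The exponential bounds allow us to pass to the limit and differentiate term by term (see the proof of Lemma 4.3). Thus $K(1)\to\begin{pmatrix}0&-\gamma_1\\ \gamma_2&0\end{pmatrix}$, where $\gamma_1$ is the derivative of $\Pr(N_1<\infty)$ in $r$, and $\gamma_2$ is that of $\Pr(N_2<\infty)$ in $p$. Let $k_1$ and $k_2$ be the counts at the two stopping times. Differentiating the likelihood of each stopped sample gives
$$\gamma_1=\frac{E[k_1-rN_1;\,N_1<\infty]}{r(1-r)},\qquad \gamma_2=\frac{E[k_2-pN_2;\,N_2<\infty]}{p(1-p)}.$$

By (b), $k_1-rN_1\ge1$, so $\gamma_1\ge(1-p)/r$. By (c) and (4.2.1), $k_2-pN_2\ge k_2(1-8hp)\ge1/2$, so $\gamma_2\ge r/(2p(1-p))$. Consequently
$$\gamma_1\gamma_2\ge\frac1{2p}>10h.$$
The eigenvalues $\pm i\sqrt{\gamma_1\gamma_2}$ have real part zero. But $\bar\Omega$ meets the imaginary axis only between $-i\pi/2$ and $i\pi/2$. Theorem 4.1 now gives both conclusions. ∎

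When $\gamma=\gamma_1\gamma_2$ is large, the implicit function theorem gives a root $s=2\pi i+2\pi\gamma^{-1/2}+O(1/\gamma)$ for equal lifetimes. This is a growing oscillation whose period is about one lifetime.

## 5. Passive Learning and Mixed Equilibria

Now let the players move simultaneously, each with at least two actions. What an agent learns no longer depends on what he does, so the optimal rule is a myopic best response for every $\delta$ and $w$.

Let $U_i(\theta)\in V_i$ list the payoffs of player $i$'s actions against $\theta$, less their average. Let $M(\theta):V\to V$ be the derivative of $U$. We fix a completely mixed equilibrium $\sigma$ that is *regular*, meaning that $M=M(\sigma)$ is invertible.

Agents of the same age act differently because their samples differ. Let $Z$ be a centered normal vector in $V$ whose covariance $\Sigma(\theta)$ is that of one observation. It is block diagonal, with blocks $\operatorname{diag}\theta_i-\theta_i\theta_i'$. For $x\in V$, let $\Phi_i^\theta(x)$ be the distribution of the action at which $(x+M(\theta)Z)_i$ is largest. Let $H^\theta(x)$ be the derivative of $\Phi^\theta$ at $x$. We omit the superscript when $\theta=\sigma$, and define
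$$D=H(0)M.$$
This matrix depends only on the game and the equilibrium.

Fix $\alpha\in(1/2,3/2)$ and put $\beta=3/2-\alpha$. A long-lived sequence has *index $\alpha$* if there are positive numbers $\eta\to0$ such that
$$\tau=\sum_{a\ge1}\frac{|w_a-\eta(a+1)^{-\alpha}|}{\sqrt a}\qquad\text{satisfies}\qquad\eta\tau^{-\beta}\to\infty.$$
There are two leading examples, in both of which $\tau=O(T^{-1/2})$.

- For $\alpha\le1$, take truncated Pareto lifetimes: an agent plays at least $n$ times with probability $n^{-\alpha}$, up to a maximum of $T\to\infty$.
- For $\alpha>1$, give a share $\xi$ of the living population such lifetimes, and let everyone else live $T$ periods, where $\xi\to0$ and $\xi T^{\beta/2}\to\infty$.

Steady states converging to $\sigma$ exist along every long-lived sequence, by Lemma 5.4 below. The next two theorems apply to any such steady states, sufficiently far along the sequence, and for any priors.

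**Theorem 5.1:** *Let lifetimes have index $\alpha$. The steady states are stable if every eigenvalue $\lambda$ of $D$ satisfies*
$$|\arg\lambda|>(3-2\alpha)\pi/4 .$$
*They are unstable if some eigenvalue satisfies the opposite strict inequality.*

To compare the two standard specifications, let $\omega(t)$ be the indicator of $[0,1]$ for equal lifetimes, and $e^{-t}$ for geometric lifetimes. Define $\nu\in V$ and $\bar D$ by[2]
$$\int_0^\infty\omega(t)\Phi(\sqrt t\,\nu)\,dt=\sigma,\qquad \bar D=\int_0^\infty\frac{\omega(t)}{\sqrt t}H(\sqrt t\,\nu)\,dt\;M.\tag{5.1}$$

**Theorem 5.2:** *Let lifetimes be equal or geometric.*

*(a) The steady states are unstable if $\bar D$ has an eigenvalue off the imaginary axis. If $I\ge3$, then for almost all payoffs this holds at every regular completely mixed equilibrium.*

*(b) Let $I=2$, and let the eigenvalues of $\bar D$ be simple and imaginary. For each of them, let $\lambda(t)$ be its continuation as an eigenvalue of $\bar D+tD$, and put $\chi=\lambda'(0)/\lambda(0)$, a real number. The steady states are stable if every $\chi$ is positive, and unstable if some $\chi$ is negative.*

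In a $2\times2$ game whose only equilibrium is completely mixed, $\lambda(t)^2$ is a negative constant times a product of two positive increasing affine functions of $t$. So $\chi>0$, and such games, matching pennies among them, are stable.

For a family that separates the two theorems, give player $i$ the $k$ residues modulo $Ik$ that are congruent to $i$ modulo $I$. He earns 1 if his action is one more than that of player $i-1$, with players numbered cyclically, and he earns 0 otherwise. The case $(I,k)=(2,3)$ is Shapley's game, and $(3,2)$ is Jordan's.

At the uniform equilibrium, symmetry gives $\nu=0$ and makes $H(0)$ a multiple of the identity. Both $D$ and $\bar D$ are then positive multiples of a cyclic shift restricted to $V$. The eigenvalues of that restriction have arguments $2\pi j/(Ik)$, for $j$ not divisible by $k$. Equal and geometric lifetimes thus give instability whenever $Ik>4$. With index $\alpha$, there is stability above, and instability below,
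$$\alpha^*=\frac32-\frac4{Ik}.$$
For Shapley's and Jordan's games, $\alpha^*=5/6$.

The proof of Theorem 5.1 uses four lemmas, proved in Appendix B. Theorem 5.2 uses the first three and is proved in Appendix C. Let $b_a(\theta)=B_a(\theta,\dots,\theta)$, with derivative $J_a$. Since the order of an agent's observations is irrelevant to him,
$$K(z)=\sum_{a\ge1}w_a\kappa_a(z)J_a,\qquad\kappa_a(z)=\frac{z+\dots+z^a}a .$$

**Lemma 5.3:** *Uniformly for $\theta$ near $\sigma$ and $a\ge1$, and with $\mu=U(\theta)$,*
$$b_a(\theta)=\Phi^\theta(\sqrt a\mu)+O(a^{-1/2}),\qquad J_a=\sqrt a\,H^\theta(\sqrt a\mu)M(\theta)+O(1).$$

We cannot simply put $\mu=0$ here. A steady state is only approximately an equilibrium, and old agents can detect the discrepancy. The next lemma shows that a substantial part of the population cannot.

**Lemma 5.4:** *Every long-lived sequence has steady states converging to $\sigma$. For any such steady states there are $R,c_0>0$ such that the ages $a\le a^*=R^2/|\mu|^2$ eventually have mass at least $c_0$.*

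Now let $z$ vary in the closed disc along the sequence, and write
$$\rho=|1-z|,\qquad g_a=\sqrt a\,\min\{1,1/(a\rho)\},\qquad G=\sum_{a\ge1}w_ag_a .$$
Since $\sqrt a|\kappa_a(z)|\le2g_a$, we have $\|K(z)\|\le CG$. We think of $G$ as the strength of the population's response at $z$.

**Lemma 5.5:** *Along any long-lived sequence, if $G\to\infty$ then $\mathrm{Id}-K(z)$ is eventually invertible.*

The difficulty in this lemma is that different cohorts respond with different matrices and different phases, and might cancel each other. Once cancellation is excluded, only responses of bounded strength remain. With power-law lifetimes, these come from cohorts too young to detect $\mu$.

**Lemma 5.6:** *Let lifetimes have index $\alpha$. Then $G$ is bounded if and only if $\eta\rho^{-\beta}$ is bounded. In that case*
$$K(z)-C_\beta\,\eta\,(1-z)^{-\beta}D\to0,\qquad C_\beta=\Gamma(\beta)/(1-\beta).$$

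**Proof of Theorem 5.1:** The angle in the theorem is $\beta\pi/2$. Suppose that $\mathrm{Id}-K(z)$ is singular along a subsequence of points of the closed disc. By Lemma 5.5, $G$ is bounded. By Lemma 5.6, $C_\beta\eta(1-z)^{-\beta}$ then has a limit point $\zeta$ with $\det(\mathrm{Id}-\zeta D)=0$. Since $\operatorname{Re}(1-z)\ge0$, the eigenvalue $1/\zeta$ has argument at most $\beta\pi/2$ in absolute value. This proves the first assertion.

For the second, let $|\arg\lambda|<\beta\pi/2$. For $\zeta$ in a small closed disc around $1/\lambda$, put
$$z(\zeta)=1-(C_\beta\eta/\zeta)^{1/\beta}.$$
Then $1-z(\zeta)\to0$, with argument in a compact subinterval of $(-\pi/2,\pi/2)$. So eventually $|z(\zeta)|<1$. Because Lemma 5.6 applies to every sequence of such points, $\det(\mathrm{Id}-K(z(\zeta)))$ converges uniformly to $\det(\mathrm{Id}-\zeta D)$. Hurwitz's theorem supplies a zero. ∎

## 6. Conclusion

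Long lives and patience bring steady states close to Nash equilibria, but they do not settle whether those steady states are stable. When agents experiment, the two specifications of lifetimes in the literature can give opposite answers. When agents learn passively, a vanishing share of short-lived agents can stabilize any regular completely mixed equilibrium at which $D$ has no positive real eigenvalue. To see this, take $\alpha$ close to $3/2$ in Theorem 5.1.

All of these results are local. They do not give the size of the basin of a stable steady state, or of the fluctuations around an unstable one. We have also left open the boundary cases of each criterion, and extensive-form games in which agents experiment but do not settle early.

## ENDNOTES

[1] Fudenberg and Levine take the state to be a distribution over private histories. With bounded lifetimes, once the initial agents have died, this distribution is a polynomial in finitely many past aggregates, and current aggregate play is linear in it. So local stability is the same in the two descriptions. Equation (3.1) is then a difference equation of finite order. Stability implies local exponential convergence, and instability of an interior steady state implies instability in Lyapunov's sense. The steady states of Section 5 are interior, and so are those of Theorem 4.2 once player 3 is omitted.

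[2] The left side of the first equation in (5.1) is, up to a constant, the gradient of a strictly convex function that stays within a bounded distance of $\sum_i\max_s\nu_{is}$. Since $\sigma$ is completely mixed, subtracting $\sigma\cdot\nu$ gives a function with exactly one minimizer on $V$. So $\nu$ exists and is unique.

## APPENDIX A

**Proof of Lemma 4.3:** Let $x_n$ be the profile of indicator vectors of the strategies used at age $n$. For $j\le n$, let $d_{nj}$ be the derivative of $E[x_n-x_{n-1}]$ in the aggregate faced in the $j$th period of life. This expectation is multi-affine in that aggregate, and is $O(e^{-cn})$ at each pure profile. Hence $\|d_{nj}\|\le Ce^{-cn}$. Writing $x_a$ as a sum of increments gives
$$K(z)=\sum_{n}\sum_{j\le n}d_{nj}\sum_{a\ge n}w_az^{a+1-j}.$$
Because $w$ is nonincreasing, the innermost sum differs from $W(z)$ by at most $(j-1)w_0+(n+1-j)w_0=nw_0$. So $K(z)=W(z)\sum_{n,j}d_{nj}+O(w_0)$. Finally, $W(1)=1$. ∎

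**Proof of Lemma 4.4:** An agent of age $a$ puts relative weight $\delta^tw_{a+t}/w_a$ on the payoff $t$ periods ahead. This weight is nonincreasing in $t$, is at most $\delta^t$, and tends to $\delta^t$ as $T\to\infty$. Beliefs about different opponents remain independent.

(a) Out yields no information. With geometric lifetimes, an agent who chooses it faces the same problem again, so he repeats the choice and his value is zero. With equal lifetimes, the value $v_m$ with $m$ periods left is nondecreasing in $m$, and so is the value of choosing In. If he chooses Out, then $v_m=\delta v_{m-1}\le\delta v_m$. So $v_m=0$, and he also chooses Out with fewer periods left.

Put $d=k+1-\epsilon(n+2)$. The current expected payoff of In is $-d/(n+2)$. If $d<0$, In is both better now and more informative. If $d\ge0$, the expected payoff $t$ periods later is at most $t/(n+2)$, whatever is observed. So In is worth at most $(h^2-d)/(n+2)$, which is negative if $k>\epsilon n+h^2$.

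(b) Here $d<2$. The posterior probability of Stop is $(n+1-k)/(n+2)$, which is at least $1/4$. Let $j=3/\epsilon$. Consider entering for $j$ periods, and thereafter entering if and only if all $j$ responses were Stop.

The first $j$ periods cost at most $2j/(n+2)$ in expectation. All responses are Stop with probability at least $4^{-j}$. In that event the expected payoff in each later period is
$$\frac{3-d}{n+2+j}\ge\frac1{(j+1)(n+2)}.$$
If $\delta^jh>2j(j+1)4^j$ and $T$ is large, the plan has positive value. By the proof of (a), Out is then not chosen.

(c) The current expected payoff of Pass is $-1/2$ under the prior, and at least $1/3$ after one or more observations of Good. In the second case Pass is both better now and more informative. In the first case, discounted future payoffs are at most $2h(k+1)/(n+2)\le4hk/n$ in expectation. These must cover the cost of $1/2$.

(d) Condition on the current entry, and let $t_j$ be the delay until the $j$th later entry. Take any plan that Stops now and first Passes at the $J$th later entry, where $J\le\infty$ depends only on the observed play of player 1. Compare it with the following plan:

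- Pass now.
- At entries $1,\dots,J$, Pass if and only if today's outcome was Good, and ignore the results.
- Afterwards follow the original plan, using today's outcome in place of its first observation of player 3.

The two plans have the same expected payoffs after entry $J$. The new plan loses $1/2$ now, earns $1/6$ in expectation at each of entries $1,\dots,J$, and saves $1/2$ at entry $J$. Whatever $J$ is, it recovers at least $2/3$ by time $t_4$. Its advantage is therefore at least $-\frac12+\frac23E\delta^{t_4}-o(1)$, uniformly over the original plan.

The posterior on the rate of entry is $\mathrm{Beta}(2,n)$, so $Et_4=4(n+1)$. Hence $E\delta^{t_4}\ge1-4(n+1)/h$. This exceeds $3/4$ when $n\le h/20$ and $h>80$. ∎

## APPENDIX B

We begin with two auxiliary facts.

**Lemma B.1:** *For $\theta$ near $\sigma$, $H^\theta(x)$ is block diagonal, symmetric, positive definite and continuous in $(\theta,x)$. It and its first two derivatives in $x$ are uniformly bounded. There is a $\gamma>0$ such that $H^\theta(tx)\ge\gamma H^\theta(x)$, as quadratic forms, for all $x$ and all $t\in[0,1]$.*

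**Proof:** Since $M(\theta)$ is invertible, $(M(\theta)Z)_i$ has a nondegenerate normal density $\psi$ on $V_i$. So $\Phi_i^\theta$ is the convolution of a bounded function with $\psi$, which gives the continuity and the bounds.

Let $F_{ss'}$ be the convex cone in $V_i$ on which coordinates $s$ and $s'$ are equal and largest, and let $e_s$ be the $s$th unit vector. By the divergence theorem,
$$H_i^\theta(x)=\sum_{s<s'}q_{ss'}(x)(e_s-e_{s'})(e_s-e_{s'})',\qquad q_{ss'}(x)=\frac1{\sqrt2}\int_{F_{ss'}}\psi(y-x_i)\,dy.$$
Each $q_{ss'}$ is positive and bounded. It is log-concave, because marginals of log-concave functions are log-concave (Prékopa [1973]). Therefore
$$q_{ss'}(tx)\ge\min\{q_{ss'}(0),q_{ss'}(x)\}\ge\gamma q_{ss'}(x).\qquad∎$$

**Lemma B.2:** *Let $p_a\ge0$ be summable, with $p_b\ge\gamma p_a$ whenever $1\le b\le a$. If $|z|\le1$ and $0<\rho=|1-z|\le1$, then*
$$\Big|\sum_ap_a(1-z^a)\Big|\ge c(\gamma)\sum_ap_a\min\{1,a\rho\}.$$

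**Proof:** Let $L$ be the sum on the left. Put $X=\sum_{a>1/\rho}p_a$ and $Y=\rho\sum_{a\le1/\rho}ap_a$. Since $|z^k-1|\le k\rho$, we have $\operatorname{Re}[(1-z^a)/(1-z)]\ge a/2$ for $a\le1/\rho$. Hence $|L|\ge Y/2-2X$.

For the same ages, $\operatorname{Re}(1-z^a)\ge|1-z^a|^2/2\ge a^2\rho^2/8$, and for all ages $\operatorname{Re}(1-z^a)\ge0$. It follows that $\sum_{a\le n}\operatorname{Re}(1-z^a)\ge cn$ for $1/\rho<n<4/\rho$. The same holds for $n\ge4/\rho$, where the sum is at least $n-2/\rho$.

Let $\tilde p_a=\sup_{b\ge a}p_b$, so that $\gamma\tilde p_a\le p_a\le\tilde p_a$. Summation by parts gives
$$\operatorname{Re}L\ge\gamma c\sum_{n>1/\rho}n(\tilde p_n-\tilde p_{n+1})\ge\gamma cX.$$
The two bounds together give $|L|\ge c(\gamma)(X+Y)$. ∎

**Proof of Lemma 5.3:** Fix a role $i$. Let $\hat\theta$ be the empirical profile of $a$ independent draws from $\theta$, with dummy draws for role $i$. Put $Z_a=\sqrt a(\hat\theta-\theta)$.

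The posterior is proportional to the prior density $g^0$ times a product of Dirichlet laws. That product has variance $O(1/a)$ and mean $\hat\theta+O(1/a)$. Reweighting by $g^0$ changes the mean of $U_i$ by $\operatorname{Cov}(g^0,U_i)/Eg^0$, which is $O(1/a)$ because both functions are Lipschitz. As $U_i$ is multi-affine, its posterior mean is $U_i(\hat\theta)+O(1/a)$. The agent therefore picks a largest coordinate of
$$\big(\sqrt a\mu+M(\theta)Z_a\big)_i+O\big((1+|Z_a|^2)/\sqrt a\big).$$
The remainder can matter only on the event $F$ that two coordinates of the first term are within $C(1+|Z_a|^2)/\sqrt a$ of each other.

Split the sample into two halves. If $k\le|Z_a|<k+1$, one half contributes a vector of length at least $k/2$. By Hoeffding's inequality, this has probability at most $Ce^{-ck^2}$. Given that half, $F$ requires one of finitely many nondegenerate linear functions of the other half to lie in an interval of length $C(1+k)^2/\sqrt a$. By the Berry–Esseen theorem, this has probability at most $C(1+k)^2/\sqrt a$. Summing over $k$,
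$$E[(1+|Z_a|)1_F]\le C/\sqrt a.\tag{B.1}$$

Let $e$ be the indicator vector of the agent's choice. Then $b_{a,i}=Ee$, and differentiating the multinomial likelihood gives
$$(J_av)_i=\sqrt a\,E[e\,\ell(Z_a)],\qquad \ell(y)=y\cdot\Sigma(\theta)^{-1}v .$$
Take $|v|=1$. By (B.1), dropping the remainder changes $Ee$ and $E[e\,\ell(Z_a)]$ by $O(a^{-1/2})$. Each coordinate of $e$ then becomes $1_Q(Z_a)$ for a convex set $Q$.

We use the nonuniform normal approximation of Rotar [1970] (see also Bhattacharya and Ranga Rao [1976, §15]). For normalized sums of bounded i.i.d. centered vectors with uniformly nondegenerate covariance, and any convex Borel set $Q'$,
$$|\Pr(Z_a\in Q')-\Pr(Z\in Q')|\le Ca^{-1/2}\big(1+\operatorname{dist}(0,\partial Q')^3\big)^{-1}.$$
Apply this to $Q$. Apply it also to $Q\cap\{\ell>t\}$ and $Q\cap\{\ell<-t\}$, and integrate over $t>0$. It follows that replacing $Z_a$ by $Z$ changes the two expectations by $O(a^{-1/2})$. The first is then $\Phi_i^\theta(\sqrt a\mu)$. The second is the derivative of the first when the mean of $Z$ moves in direction $v$, namely $(H^\theta(\sqrt a\mu)M(\theta)v)_i$. ∎

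**Proof of Lemma 5.4:** By regularity, $\mu=U(\theta)$ is a system of coordinates near $\sigma$. On a small sphere $|\mu|=r$, Lemma 5.3 gives, uniformly,
$$(\bar f(\theta)-\theta)\cdot\mu\to\sum_i\big(\max_s\mu_{is}-\theta_i\cdot\mu_i\big)>0 .$$
The field $\bar f(\theta)-\theta$ thus eventually points outward, and so has a zero inside the sphere. Since $r$ is arbitrary, this proves existence.

If $\mu=0$, then $a^*=\infty$ and the second claim is trivial. Otherwise some action $s$ of some player $i$ is worse than another by $c|\mu|$. Let $m$ be the smallest coordinate of $\sigma$. Choose $R$ so that $\Phi^\theta_{is}(\sqrt a\mu)\le m/4$ for $a>a^*$. The steady state condition and Lemma 5.3 give
$$\theta_{is}\le\sum_{a\le a^*}w_a+m/4+o(1).$$
We may therefore take $c_0=m/2$. ∎

**Proof of Lemma 5.5:** Since $G\le1/\rho$, we have $\rho\to0$. We first show that $G^*=\sum_{1\le a\le a^*}w_ag_a\to\infty$. If the ages up to $\min\{a^*,1/\rho\}$ have mass at least $c_0/2$, then $G^*\ge\sqrt n(c_0/2-nw_0)$ for every $n$. Otherwise the ages in $(1/\rho,a^*]$ have mass at least $c_0/2$. As $g_a$ decreases beyond $1/\rho$, we then have $G-G^*\le2G^*/c_0$. In both cases $G^*\to\infty$.

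Put $H_a=H^\theta(\sqrt a\mu)$ and $\tilde K=\sum_aw_a\sqrt a\,\kappa_a(z)H_a$. For a complex unit vector $v$, the numbers $p_a=w_aa^{-1/2}v^*H_av$ satisfy the hypothesis of Lemma B.2, by Lemma B.1. Moreover $H_a\ge c\,\mathrm{Id}$ for $a\le a^*$. Hence
$$|v^*\tilde Kv|=\frac{|z|}\rho\Big|\sum_ap_a(1-z^a)\Big|\ge c\sum_aw_ag_a\,v^*H_av\ge cG^*.$$
At $z=1$ the final bound is immediate. So the least singular value of $\tilde K$ tends to infinity. By Lemma 5.3, $K(z)=\tilde KM(\theta)+O(1)$, and $M(\theta)^{-1}$ is bounded. ∎

**Proof of Lemma 5.6:** For $0<\rho\le2$, the sum $\eta\sum_a(a+1)^{-\alpha}g_a$ lies between $c\eta\rho^{-\beta}$ and $C\eta\rho^{-\beta}$. It differs from $G$ by at most $\tau/\rho$. If $\eta\rho^{-\beta}$ is bounded, then $\tau/\rho\to0$, so $G$ is bounded.

Suppose instead that $\eta\rho^{-\beta}\to\infty$ along a subsequence. Since $G$ is nonincreasing in $\rho$, comparison with its value at $(\eta/L)^{1/\beta}$ gives $\liminf G\ge cL$ for every $L$. This proves the first assertion.

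In the bounded case, $\|J_a\|\le C\sqrt a$ and $\tau/\rho\to0$ give
$$K(z)=\eta\sum_{a\ge1}(a+1)^{-\alpha}\kappa_a(z)J_a+o(1).\tag{B.2}$$
Fix large $n$ and $L$. The ages up to $n$ contribute $O(\eta)$ to this sum. Those above $L/\rho$ contribute at most $CL^{1/2-\alpha}$.

For every $j$, the mass of ages up to $L/\rho$ is at most $jw_0+LG/\sqrt j$, so this mass tends to zero. As $L$ is arbitrary, Lemma 5.4 gives $a^*\rho\to\infty$. Thus $\sqrt a\mu\to0$ uniformly for $a\le L/\rho$. By Lemma 5.3,
$$J_a/\sqrt a=D+O(n^{-1/2})+o(1)\qquad\text{for } n<a\le L/\rho .$$
In (B.2) we may therefore replace $(a+1)^{-\alpha}J_a$ by $y_aD$, for any fixed sequence $y_a\sim a^{\beta-1}$.

Write $(1-z)^{-\beta}=\sum_ad_az^a$. Then $d_a\sim a^{\beta-1}/\Gamma(\beta)$ and $d_a-d_{a+1}=(1-\beta)d_a/(a+1)$. So we may take $y_a=C_\beta a(d_a-d_{a+1})$. Summation by parts gives
$$\sum_{a\ge1}y_a\kappa_a(z)=C_\beta\big((1-z)^{-\beta}-1\big),$$
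and the lemma follows because $\eta\to0$. ∎

## APPENDIX C

**Proof of Theorem 5.2:** Since $w_a\le1/T$, Lemma 5.4 shows that $\sqrt T\mu$ is bounded. By Lemma 5.3, its limit points solve the first equation of (5.1), so $\sqrt T\mu\to\nu$. With $H_a=H^\theta(\sqrt a\mu)$, it follows that
$$\bar D_T=\sqrt T\sum_{a\ge1}w_aa^{-1/2}H_aM(\theta)\to\bar D.$$

*An expansion.* Put $\zeta=\sqrt T(1-z)/z$. Suppose that $|z|\le1$ and that $|\zeta|$ stays in a compact subset of $(0,\infty)$. Then $\sum_aw_a|\kappa_a(z)|=O(T^{-1/2}\log T)$, and Lemma 5.3 gives
$$\zeta K(z)=\bar D_T-T^{-1/2}\sum_{a\ge1}a^{-1/2}z^a\,Tw_aH_a\,M(\theta)+O(T^{-1/2}\log T).$$

Write $a^{-1/2}(Tw_aH_a-H_0)$ as
$$Tw_a\,a^{-1/2}(H_a-H_0)-a^{-1/2}(1-Tw_a)H_0 .$$
By Lemma B.1, $a^{-1/2}(H_a-H_0)$ is $O(|\mu|)$ and has increments $O(|\mu|^2a^{-1/2})$. The factor $Tw_a$ is monotone, and $a^{-1/2}(1-Tw_a)$ is unimodal and at most $T^{-1/2}$. The displayed sequence therefore tends to zero and has total variation $O(T^{-1/2})$.

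Partial sums of $z^a$ are $O(\sqrt T)$. By Abel summation, replacing $Tw_aH_a$ by $H_0$ thus changes the series by $O(1)$. Also $\sum_aa^{-1/2}z^a=\sqrt\pi(1-z)^{-1/2}+O(1)$, since the coefficients differ by $O(a^{-3/2})$. Hence, uniformly,
$$\zeta K(z)=\bar D_T-\sqrt\pi\,T^{-1/4}\zeta^{-1/2}D+o(T^{-1/4}).\tag{C.1}$$

*Instability in (a).* The diagonal blocks of $\bar D$ are zero, and so is its trace. If it has an eigenvalue off the imaginary axis, it has one with positive real part. For $\zeta$ near that eigenvalue, $z=(1+\zeta/\sqrt T)^{-1}$ lies in the open disc. Now apply (C.1) and Hurwitz's theorem.

*Part (b).* With two players, a real matrix with zero diagonal blocks is similar to its negative. Its spectrum is then symmetric about the imaginary axis, so a simple imaginary eigenvalue stays imaginary under small perturbations of the same form. Thus $\chi$ is real, and the eigenvalue $\lambda_T$ of $\bar D_T$ near a given eigenvalue $\lambda$ of $\bar D$ is imaginary.

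Suppose that $\mathrm{Id}-K(z)$ is singular along a subsequence in the closed disc. Then $G$ is bounded above by Lemma 5.5, and bounded away from zero because $\|K(z)\|\le CG$. Here $G$ has the order of $\min\{\sqrt T,1/(\rho\sqrt T)\}$. So $\rho$ has order $T^{-1/2}$, and (C.1) applies. Along a further subsequence $\zeta$ tends to an eigenvalue $\lambda$ of $\bar D$. First-order perturbation of a simple eigenvalue gives
$$\zeta=\zeta_T+o(T^{-1/4}),\qquad \zeta_T=\lambda_T-\sqrt\pi\,\chi\,\lambda^{1/2}T^{-1/4},$$
where $\operatorname{Re}\lambda^{1/2}>0$. But $|z|\le1$ requires $\operatorname{Re}\zeta\ge-CT^{-1/2}$. This is impossible if $\chi>0$, which proves stability.

If $\chi<0$, the points $\zeta=\zeta_T+T^{-1/4}u$ lie in the right half plane for $u$ in a small fixed disc. By (C.1), $T^{1/4}\det(\zeta\,\mathrm{Id}-\zeta K(z))$ converges uniformly there to a nonzero multiple of $u$. Hurwitz's theorem gives instability.

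*Genericity in (a).* Write $\bar D=\bar HM$. An imaginary spectrum requires $\operatorname{tr}(\bar HM)^3=0$. Fix $\sigma$, and let $M$ vary over matrices with zero diagonal blocks whose block rows $M_i:V_{-i}\to V_i$ are onto. The matrix $\bar H$ depends on $M$ only through the covariances $M_i\Sigma M_i'$.

Number the players so that $V_1$ has the largest dimension. For $i=2,3$, replace $M_i$ by $M_iO_i$, where $O_i$ ranges over the maps of $V_{-i}$ of determinant one that preserve the covariance $\Sigma_{-i}$. These form a compact connected group, conjugate to a rotation group. The replacement preserves both $\bar H$ and Lebesgue measure.

The orbit of $M_i$ affinely spans all linear maps $V_{-i}\to V_i$. Indeed, in dimension at least three, the rotations affinely span all matrices. If $\dim V_{-i}=2$, then $\dim V_i=1$ and the orbit is an ellipse in a plane.

With $\bar H$ fixed, $\operatorname{tr}(\bar HM)^3$ is affine in each of $M_2$ and $M_3$. Its part that is bilinear in the blocks $M_{23}$ and $M_{31}$ is
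$$3\operatorname{tr}(\bar H_1M_{12}\bar H_2M_{23}\bar H_3M_{31}),$$
which vanishes identically only if $M_{12}=0$. So when $M_{12}\ne0$, the trace is a nonzero analytic function of $(O_2,O_3)$, and is nonzero almost everywhere. By Fubini's theorem it is nonzero for almost every $M$.

Finally, the pairs consisting of payoffs and a completely mixed equilibrium $\sigma$ form a smooth manifold with the same dimension as the payoff space. For fixed $\sigma$, the map from these payoffs to $M$ is linear and onto the matrices with zero diagonal blocks. The exceptional pairs therefore form a null set, and so does their projection on the payoff space. ∎
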